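# CERTIFYING THE TRUE RISK OF TWO-PHASE SPARSE MARKOWITZ PORTFOLIOS FROM ONE NORMAL SAMPLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** With fewer observations than assets, the sample Markowitz problem can have many solutions of zero sample variance, and the two-phase approach of Wang and Sun selects one of least $\ell_1$ norm. We bound its true standard deviation from the same sample by one more convex program. For $N$ independent normal returns, any number of assets and any unknown covariance matrix, this gives an upper confidence bound for all feasible portfolios simultaneously, above an exponentially small floor. The bound is sharp for two-phase portfolios, apart from a degenerate case in which both phases are tied. Its relative error is $O(\kappa^2(\log N/N)^{1/4})$ when this quantity is small, where $\kappa$ is the ratio of the portfolio's risk to the least risk on the affine hull of the feasible set. For a nonrandom feasible set whose risks differ by a factor $\exp(o(\sqrt{N/\log N}))$, and away from the degenerate case, the bound is asymptotically sharp for all but a vanishing fraction of sample sizes. No valid bound is sharp in every market. As a consequence, under normal design with noise, the prediction risk of basis pursuit can be estimated consistently whenever it stays within a bounded factor of the noise level.

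*Key words and phrases.* Sparse Markowitz portfolio selection, sample average approximation, out-of-sample risk, minimum norm interpolation, Gaussian comparison.

## 1. Introduction.

Consider $m$ securities with mean return $\mu$ and covariance matrix $C$, and let $\mu_N$ and $C_N$ be their sample versions from $N$ observations. The sample average approximation (SAA) of the Markowitz model with limited short selling is

$$\min\ w^TC_Nw\quad\text{s.t.}\quad w^T\mu_N=\rho,\quad w^T1_m=1,\quad \|w\|_1\le\eta. \tag{1}$$

When $C_N$ is singular, (1) may have many solutions. Building on Chen and Xiang [9], Wang and Sun [20] solve (1) in a first phase and minimize $\|w\|_1$ over its solution set in a second phase. The aim is sparsity without the change of objective made by $\ell_1$ penalization [5].

Their convergence analysis keeps $m$ fixed and lets $N\to\infty$. All three of their empirical studies, however, have $N<m$. In this regime the optimal value of (1) can be zero, and it then says nothing about the true risk

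$$\sigma(w)=(w^TCw)^{1/2}.$$

The selected portfolio is a minimum $\ell_1$ norm interpolator of the data. Three lines of work bear on its risk.

1. *Risk formulas and bounds.* El Karoui [10] quantifies risk underestimation under equality constraints, and Chang et al. [7] study ridge-type zero variance portfolios. Fan, Zhang and Yu [11] give additive errors of order $\eta^2\sqrt{\log m/N}$, which can far exceed the variance itself. Sharp risk formulas for minimum $\ell_1$ norm interpolation are known for isotropic designs [15], [19].

2. *Uniform convergence.* The bounds of [14], [21] cover all interpolators in a convex set under normal design and can be sharp. They involve Gaussian widths computed from the true covariance matrix.

3. *Estimates from the data.* Cross-validation is consistent for minimum $\ell_2$ norm interpolation [13], [16], where the solution has a closed form. For other penalties, generalized cross-validation divides the residual by a degrees of freedom correction [3], [6]. Bellec [3] proves a relative error of order $N^{-1/2}$ for bounded $m/N$, assuming strong convexity, or $m<N$, or a sparse well-conditioned Lasso with a large enough penalty. For the minimum $\ell_1$ norm interpolator this estimate is $0/0$.

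Can the risk of the two-phase portfolio be read from the sample that produced it, with no information on $C$? We show that it can, by a third phase. We delete a small fraction of the observations. We then find the largest multiple of an artificial noise vector that can be fitted to the remaining ones without increasing the $\ell_1$ norm or the residual. A known multiple $U(w)$ of this value has the following properties when returns are independent and normal.

- It bounds $\sigma(w)$ simultaneously for all feasible $w$ whose risk is not exponentially small. There is no condition on $m$ or $C$ (Theorem 3.1).
- It is sharp simultaneously for the nondegenerate two-phase portfolios of all exposure limits, if their risk is within a moderate factor of the least risk on the affine hull of the feasible set (Theorem 3.2).
- For a nonrandom feasible set and most sample sizes, it is sharp away from the degenerate case even when feasible risks differ by a factor $\exp(o(\sqrt{N/\log N}))$ (Theorem 3.3).

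Some restriction on sharpness is unavoidable (Proposition 3). Where [3] applies, it has the better rate. The advance here is that interpolation, singular covariance matrices, unbounded $m/N$ and arbitrary convex selection criteria are all covered.

Our probabilistic tool is Gordon's inequality [12]. Using it in both directions for convex sets is standard [1], [17], and the concavity of localized widths was exploited by Chatterjee [8]. Fitting artificial noise to measure complexity underlies Rademacher bounds [2] and wild refitting [18]. The new step is to exchange deleted observations for artificial noise at a known rate, so that the unknown width cancels.

We write $\|\cdot\|$ for the Euclidean norm and $g$ for a standard normal vector of the appropriate dimension. Constants in $O(\cdot)$ are absolute. Section 2 constructs the third phase, Section 3 analyzes it, Section 4 gives applications, and Section 5 concludes.

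## 2. Model construction and the third phase.

**Assumption 1.** The $N$ return vectors are independent with law $\mathcal N(\mu,C)$, where $C$ is positive semi-definite. The feasible set $W\subset\mathbb R^m$ is nonempty, compact and convex, and $h:\mathbb R^m\to\mathbb R$ is convex. Both $W$ and $h$ may depend on the sample through $\mu_N$ only.

In [20], $W$ is the feasible set of (1) and $h=\|\cdot\|_1$.

Put $n=N-1$. Multiply the $N\times m$ matrix of returns by a fixed $n\times N$ matrix whose rows are orthonormal and orthogonal to $1_N$. The resulting matrix $X$ has independent $\mathcal N(0,C)$ rows, is independent of $\mu_N$, and satisfies $\|Xw\|^2=Nw^TC_Nw$. We condition on $\mu_N$ throughout, so that $W$ and $h$ are fixed.

We may write $X=GC^{1/2}$, where $G$ has independent standard normal entries. With $z_w=C^{1/2}w$, we have $Xw=Gz_w$ and $\sigma(w)=\|z_w\|$. Let $\sigma_{\min},\sigma_{\max},h_{\min},h_{\max}$ be the extreme values of $\sigma$ and $h$ on $W$, and let $W_\ell=\{w\in W:h(w)\le\ell\}$.

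**Definition 2.1.** A *two-phase portfolio* minimizes $h$ over the minimizers of $\|Xw\|$ on $W$. A portfolio $w\in W$ is *efficient* if no $w'\in W$ satisfies $h(w')\le h(w)$ and $\|Xw'\|\le\|Xw\|$ with one inequality strict. It is *degenerate* if $Xw=0$ and $h(w)=h_{\min}$.

Two-phase portfolios are efficient. The typical degenerate case in (1) is a long-only portfolio of zero sample variance. Such portfolios are all tied in both phases, although their risks may differ.

### 2.1. The third phase.

Fix $\alpha\in(0,1)$ and put

$$x=1+\sqrt{2\log(8n^2/\alpha)},\qquad \delta=e^{-(x-1)^2/2}=\frac{\alpha}{8n^2}.$$

We suppose that $n$ is large enough to choose an integer $p\ge1$ with

$$\Delta:=\sqrt n-\sqrt p>2x+1. \tag{2}$$

Let $X_p$ and $G_p$ be the first $p$ rows of $X$ and $G$. Draw $\xi\sim\mathcal N(0,I_p)$ independently of the data. For $w\in W$, let $T(w)$ be the optimal value of

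$$\begin{aligned}\max_{w',\tau}\quad&\tau\\ \text{s.t.}\quad&\|X_pw'-\tau\xi\|\le\|Xw\|,\\ &h(w')\le h(w),\quad w'\in W.\end{aligned} \tag{3}$$

The pair $(w,0)$ is feasible, so $T(w)\ge0$, and the maximum is attained almost surely. For model (1), problem (3) is a second-order cone program. When $Xw=0$ it is a linear program.

Define $\theta\in(0,\pi/2)$ and the *certificate* $U$ by

$$\cos\theta=\frac{\sqrt p+x}{\sqrt n-x-1},\qquad U(w)=e^{1/\sqrt n}\,T(w)\cot\theta. \tag{4}$$

The heuristic behind (4) is as follows. Fitting $n$ observations with portfolios of risk $r$ requires a set of Gaussian width $r\sqrt n$. Artificial noise of size $\tau$ raises the risk to $\sqrt{r^2+\tau^2}$. The same set can therefore fit $p$ noisy observations until $p(r^2+\tau^2)=nr^2$, and this equation determines $r$.

### 2.2. Gaussian comparison.

The following is the integrated form of Gordon's min-max inequality [12]; see also [17].

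**Theorem 2.2.** *Let $\Gamma$ be a $k\times d$ standard normal matrix, and let $g\in\mathbb R^d$ and $g'\in\mathbb R^k$ be independent standard normal vectors. For families of unit vectors $e_i\in\mathbb R^d$, $y_j\in\mathbb R^k$ and bounded numbers $c_{ij}$,*

$$\mathbb E\inf_i\sup_j\,(y_j^T\Gamma e_i+c_{ij})\ \ge\ \mathbb E\inf_i\sup_j\,(g^Te_i+g'^Ty_j+c_{ij}).$$

We also use two standard facts [4]. A 1-Lipschitz function $F$ of a standard normal vector has variance at most one, and $P(F\le\mathbb EF-t)\le e^{-t^2/2}$ for $t\ge0$. In particular, $\sqrt k-1\le\mathbb E\|g'\|\le\sqrt k$.

For $Z\subset\mathbb R^d$ bounded away from the origin and $v\ge0$, define

$$\omega(Z,v)=\mathbb E\sup_{u\in Z}\frac{g^Tu+v}{\|u\|},\qquad\omega(\emptyset,v)=-\infty.$$

Note that $\omega(Z,v)\ge v/\|u\|$ for every $u\in Z$. For $S\subset W$, put $Z(S)=\{z_w:w\in S\}$.

**Proposition 1.** *Let $\Gamma$ be a $k\times d$ standard normal matrix.*

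*(i) If $\omega(Z,v)\le\sqrt k-x$, then with probability at least $1-\delta$, $\|\Gamma u\|>v$ for all $u\in Z$.*

*(ii) If $\omega(Z,v)\ge\sqrt k+x$, then with probability at least $1-\delta$, $\|\Gamma u\|\le v$ for some $u\in\operatorname{conv}Z$.*

*Proof.* The functions

$$F_1=\inf_{u\in Z}\sup_{\|y\|=1}\frac{y^T\Gamma u-v}{\|u\|},\qquad F_2=\inf_{\|y\|=1}\sup_{u\in Z}\frac{y^T\Gamma u+v}{\|u\|}$$

are 1-Lipschitz in $\Gamma$. Theorem 2.2, applied to $\Gamma$ and to $\Gamma^T$, gives

$$\mathbb EF_1\ge\sqrt k-1-\omega(Z,v),\qquad\mathbb EF_2\ge\omega(Z,v)-\sqrt k.$$

In case (i), $F_1>0$ with probability at least $1-\delta$, which proves the claim.

In case (ii), $F_2>0$ with the same probability. Suppose the convex set $\Gamma(\operatorname{conv}Z)+\{b:\|b\|\le v\}$ missed the origin. Separation would give a unit vector $y$ with $y^T\Gamma u+v\le0$ for all $u\in Z$, so that $F_2\le0$. ∎

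We apply Proposition 1 in two ways: to $\Gamma=G$ and vectors $z_w$, and to $\Gamma=(G_p,\xi)$ and vectors $(z_w,-\tau)$. In the second case the image is $X_pw-\tau\xi$.

**Proposition 2.** *Let $S\subset W$ be compact, with $\sigma>0$ on $S$. For $v\ge0$ and $b\in\mathbb R$, let $\ell^*=\inf\{\ell:\omega(Z(S\cap W_\ell),v)\ge b\}$, where $\inf\emptyset=\infty$. Then*

$$\omega(Z(S\cap\{h<\ell^*\}),v)\le b.$$

*If $\ell^*<\infty$, then also $\omega(Z(S\cap W_{\ell^*}),v)\ge b$.*

*Proof.* The first claim follows by monotone convergence as $\ell\uparrow\ell^*$. As $\ell\downarrow\ell^*$, the nonempty compact sets $S\cap W_\ell$ decrease to $S\cap W_{\ell^*}$. The maxima of a continuous function over them therefore converge, and dominated convergence gives the second claim. ∎

## 3. Finite-sample analysis of the SAA portfolios.

### 3.1. Validity for all portfolios.

**Theorem 3.1.** *Suppose Assumption 1 and (2) hold, and let $\sigma_0>0$ be any number determined by $C$ and $W$. With probability at least $1-\alpha$,*

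$$\sigma(w)\le U(w)\quad\text{for all }w\in W\text{ with }\sigma_0\le\sigma(w)\le e^n\sigma_0.$$

*In particular, with probability at least $1-\alpha$, $\sigma(w)\le\max\{U(w),e^{-n}\sigma_{\max}\}$ for all $w\in W$.*

*Proof.* Let $I=\lceil2\sqrt n\rceil$. Fix $i\in\{0,\dots,I\}$ and $r=\sigma_0e^{j/\sqrt n}$, where $j$ is an integer with $0\le j\le n^{3/2}$. Apply Proposition 2 with

$$S=\{w\in W:r\le\sigma(w)\le2r\},\qquad v=(i+1)r,\qquad b=\sqrt n-x,$$

and let $\ell^*$ be the resulting level. By Proposition 1(i), with probability at least $1-\delta$,

$$w\in S,\ \ \|Xw\|\le(i+1)r\quad\Longrightarrow\quad h(w)\ge\ell^*. \tag{5}$$

Suppose $\ell^*<\infty$, and put $Z=Z(S\cap W_{\ell^*})$. Lowering $v$ by $r$ lowers $\omega(Z,v)$ by at most one, so $\omega(Z,ir)\ge\sqrt n-x-1$. Lift $Z$ at the constant angle $\theta$:

$$\tilde Z=\{(z,-\|z\|\tan\theta):z\in Z\}\subset\mathbb R^{m+1}.$$

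A lifted vector has norm $\|z\|/\cos\theta$, and its normalized last coordinate is always $-\sin\theta$. That coordinate contributes a common term of mean zero to the supremum. Hence

$$\omega(\tilde Z,ir)=\cos\theta\ \omega(Z,ir)\ge\sqrt p+x.$$

Since $W_{\ell^*}$ is convex, every point of $\operatorname{conv}\tilde Z$ has the form $(z_{w'},-\tau)$ with $w'\in W_{\ell^*}$ and $\tau\ge r\tan\theta$. By Proposition 1(ii), with probability at least $1-\delta$,

$$\|X_pw'-\tau\xi\|\le ir\quad\text{for some }w'\in W_{\ell^*},\ \tau\ge r\tan\theta. \tag{6}$$

There are at most $2(2\sqrt n+2)(n^{3/2}+1)\le8n^2$ events (5) and (6). Assume that all of them hold, which has probability at least $1-\alpha$.

Given $w$ as in the theorem, choose $r$ with $r\le\sigma(w)\le e^{1/\sqrt n}r\le2r$, and let $i=\min\{I,\lfloor\|Xw\|/r\rfloor\}$. If $i<I$, then $h(w)\ge\ell^*$ by (5). If $i=I$, then

$$\omega(Z(S\cap W_{h(w)}),(I+1)r)\ge(I+1)r/\sigma(w)\ge\sqrt n,$$

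so again $h(w)\ge\ell^*$. In particular $\ell^*<\infty$. Since $ir\le\|Xw\|$, the pair in (6) is feasible for (3). Thus $T(w)\ge r\tan\theta$, and $U(w)\ge e^{1/\sqrt n}r\ge\sigma(w)$.

For the last assertion take $\sigma_0=e^{-n}\sigma_{\max}$; the case $\sigma_{\max}=0$ is trivial. ∎

### 3.2. Sharpness at every sample size.

Let $\sigma_*$ be the minimum of $\sigma$ on the affine hull of $W$. Under a budget constraint with $C$ nonsingular, $\sigma_*$ is at least the risk of the global minimum variance portfolio. When $\sigma_*>0$, put

$$\kappa(w)=\frac{\sigma(w)}{\sigma_*}\ge1,\qquad\varepsilon(w)=\frac x\Delta+\frac{\kappa(w)^2\Delta}{\sqrt n}.$$

**Theorem 3.2.** *There is an absolute constant $c$ with the following property. Suppose Assumption 1 and (2) hold and $\sigma_*>0$. With probability at least $1-\alpha$, every nondegenerate efficient portfolio $w$ with $\varepsilon(w)\le1/c$ satisfies*

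$$U(w)\le(1+c\,\varepsilon(w))\,\sigma(w).$$

For $\Delta$ of order $x^{1/2}n^{1/4}$, we have $\varepsilon(w)=O\big(\kappa(w)^2(\log(n/\alpha)/n)^{1/4}\big)$.

*Proof.* **Step 1: confinement to a deterministic set.** For $i=0,\dots,n$, let $\ell_i$ be the level given by Proposition 2 for $S=W$, $v=i\sigma_*$ and $b=\sqrt n+x$. Let $S_i$ be the closure of $\{w\in W:h(w)<\ell_i\}$. This set is compact and convex, and

$$\omega(Z(S_i),i\sigma_*)\le\sqrt n+x,\qquad\omega(Z(S_i),(i+1)\sigma_*)\le\sqrt n+x+1. \tag{7}$$

If $\ell_i<\infty$, then by Proposition 1(ii), with probability at least $1-\delta$,

$$\|Xw'\|\le i\sigma_*\quad\text{for some }w'\in W_{\ell_i}. \tag{8}$$

Assume these events, and let $w$ be as in the theorem. We claim that for some $i<n$,

$$W_{h(w)}\subset S_i,\qquad\|Xw\|\le(i+1)\sigma_*. \tag{9}$$

If $Xw=0$, take $i=0$. Efficiency and (8) give $h(w)\le\ell_0$, and nondegeneracy gives $h_{\min}<h(w)$. Moving a point of $W_{h(w)}$ slightly toward a minimizer of $h$ puts it in $\{h<\ell_0\}$. So (9) holds.

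If $Xw\ne0$, take the largest $i\le n$ with $i\sigma_*<\|Xw\|$. Efficiency and (8) give $h(w)<\ell_i$, so $W_{h(w)}\subset S_i$. By (7), $i/\kappa(w)\le\sqrt n+x$. Since $\kappa(w)^2\le\sqrt n/c$, this forces $i<n$, and (9) holds again.

**Step 2: reduction to a plane.** Fix $i$ with $S_i\neq\emptyset$, and put $v=(i+1)\sigma_*$. Let $\sigma_*e_*$ be the point nearest the origin in the affine hull of $Z(W)$. Then $\|e_*\|=1$, and $e_*^Tz=\sigma_*$ for all $z\in Z(W)$. Define

$$\phi(z)=\big(e_*^Tz,\ \|z-(e_*^Tz)e_*\|\big)\in\mathbb R^2.$$

This map preserves norms, has 1-Lipschitz coordinates, and satisfies $z^Tz'\le\phi(z)^T\phi(z')$.

Let $\pi$ be the projection of $g+(v/\sigma_*)e_*$ onto the closed convex cone generated by $Z(S_i)$, and put $a=\mathbb E\phi(\pi)$. Each coordinate of $\phi(\pi)$ is 1-Lipschitz in $g$, so $\mathbb E\|\phi(\pi)-a\|\le\sqrt2$.

The norm $\|\pi\|$ is the positive part of $\sup_{z\in Z(S_i)}(g^Tz+v)/\|z\|$. The negative part has mean at most one, as is seen by fixing one $z$. By (7),

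$$\|a\|\le\mathbb E\|\pi\|\le\sqrt n+x+2. \tag{10}$$

For $z\in Z(S_i)$, the projection property gives

$$g^Tz+v=\big(g+(v/\sigma_*)e_*\big)^Tz\le\pi^Tz\le a^T\phi(z)+\|\phi(\pi)-a\|\,\|z\|.$$

Consider the vectors $(z,-\tau)$ with $z\in Z(S_i)$ and $\tau\ge0$ for which

$$a^T\phi(z)\le(\sqrt k-x-3)\sqrt{\|z\|^2+\tau^2}.$$

By the preceding inequality, their set has $\omega(\cdot,v)\le(\sqrt k-x-3)+\sqrt2+1\le\sqrt k-x$. Apply Proposition 1(i), first with $k=n$ and $\tau=0$, and then with $k=p$. With probability at least $1-2\delta$, for all $z\in Z(S_i)$ and $\tau\ge0$,

$$\|Gz\|\le v\ \Longrightarrow\ a^T\phi(z)\ge(\sqrt n-x-3)\|z\|, \tag{11}$$

$$\|G_pz-\tau\xi\|\le v\ \Longrightarrow\ a^T\phi(z)\ge(\sqrt p-x-3)\sqrt{\|z\|^2+\tau^2}. \tag{12}$$

The events (8), (11) and (12) hold for all $i$ with probability at least $1-3(n+1)\delta\ge1-\alpha$.

**Step 3: the planar estimate.** Write $\varepsilon=\varepsilon(w)$ and $\kappa=\kappa(w)$, and take $i$ from (9). By (11), $a\ne0$. Put $\hat a=a/\|a\|$. By (10) and (11), the unit vectors $\hat a$ and $\phi(z_w)/\sigma(w)$ have inner product at least $1-7x/\sqrt n$. Comparing their first coordinates gives

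$$\hat a_1\ge\frac1\kappa-\Big(\frac{14x}{\sqrt n}\Big)^{1/2}\ge\frac{1-2\varepsilon}{\kappa}. \tag{13}$$

Here we used $\kappa(x/\sqrt n)^{1/2}\le\varepsilon/2$, which is the inequality between the geometric and arithmetic means.

Define $\gamma\in(0,\pi/2)$ by $\cos\gamma=(\sqrt p-x-3)/(\sqrt n+x+2)$. Since $x\le\varepsilon\Delta$ and $\Delta\le\varepsilon\sqrt n$,

$$\tan^2\gamma=\frac{2\Delta}{\sqrt n}(1+O(\varepsilon)),\qquad\tan^2\theta=\frac{2\Delta}{\sqrt n}(1+O(\varepsilon)). \tag{14}$$

In particular $\tan^2\gamma=O(\varepsilon/\kappa^2)$, so $A:=\hat a_1\cot\gamma>1$ when $c$ is large.

Let $(w',\tau)$ solve (3). Write $\phi(z_{w'})=s\hat a+t\hat b$, where $\hat b$ is a unit vector orthogonal to $\hat a$. By (9), (10) and (12), $s\ge\cos\gamma\sqrt{s^2+t^2+\tau^2}$. Equivalently, $s\ge\cot\gamma\sqrt{t^2+\tau^2}$. The first coordinate of $\phi(z_{w'})$ is $\sigma_*$, so

$$\sigma_*\ge A\sqrt{t^2+\tau^2}-|t|\ge\tau\sqrt{A^2-1},$$

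where the last step is the Cauchy–Schwarz inequality. By (13) and (14),

$$U(w)\le e^{1/\sqrt n}\,\frac{\tan\gamma}{\tan\theta}\,\frac{\sigma_*}{\sqrt{\hat a_1^2-\tan^2\gamma}}\le(1+O(\varepsilon))\,\kappa\sigma_*.$$

Since $\kappa\sigma_*=\sigma(w)$, the proof is complete. ∎

### 3.3. Sharpness at most sample sizes.

In a very large market $\sigma_*$ may be tiny or zero, and Theorem 3.2 then gives nothing. The next theorem depends only on the logarithm of the range of feasible risks. Its proof rests on a monotonicity: in a deterministic version of the problem, risk divided by the Lagrange multiplier does not increase with the sample size.

**Theorem 3.3.** *There is an absolute constant $c$ with the following property. Suppose Assumption 1 holds, with $C$, $W$ and $h$ independent of the sample and of its size. Let $n_0\ge2$, $\Lambda\ge\log n_0$ and $0<\varepsilon\le1/c$, and suppose $0<\sigma_{\max}\le e^\Lambda\sigma_{\min}$. Take $p=\lfloor(\sqrt n-x/\varepsilon)^2\rfloor$, and let $x_0$ be the value of $x$ at $n=2n_0$.*

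*Then for all but at most $c\Lambda x_0\sqrt{n_0}/\varepsilon^3$ integers $n\in[n_0,2n_0)$, with probability at least $1-\alpha$,*

$$U(\hat w)\le(1+c\varepsilon)\,\sigma(\hat w)$$

*for every two-phase portfolio $\hat w$ such that $X\hat w\ne0$ or $h(\hat w)>h_{\min}+e^{-\Lambda}(h_{\max}-h_{\min})$.*

With $\varepsilon=(\Lambda x_0/\sqrt{n_0})^{1/4}$, both the relative error and the exceptional fraction are $O(\varepsilon)$. For fixed $\alpha$ they tend to zero when $\Lambda=o(\sqrt{n_0/\log n_0})$.

*Proof.* We may assume $c\Lambda x_0\le\varepsilon^3\sqrt{n_0}$, since otherwise every $n$ may be exceptional. Put $D=x_0/\varepsilon^2$. For large $c$,

$$\Lambda\le\sqrt{n_0},\qquad D\le\sqrt{n_0}/2,\qquad2x+4\le x/\varepsilon\le\Delta\le2\varepsilon D.$$

We treat two cases in parallel. For $\ell\ge0$, define a set $W(\ell)$, a tolerance $v(\ell)$ and a threshold $\ell_0$ as follows.

- Case A ($X\hat w=0$): $W(\ell)=\{w\in W:h(w)\le h_{\min}+\ell(h_{\max}-h_{\min})\}$, $v(\ell)=0$ and $\ell_0=e^{-\Lambda}$.
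- Case B ($X\hat w\ne0$): $W(\ell)=W$, $v(\ell)=\ell\sigma_{\max}$ and $\ell_0=0$.

Let $\hat\ell$ be the least $\ell\ge0$ for which some $w\in W(\ell)$ has $\|Xw\|\le v(\ell)$. In the case that applies to $\hat w$, we have $\hat\ell>\ell_0$, $\hat w\in W(\hat\ell)$ and $\|X\hat w\|=v(\hat\ell)$. Also, every $w'$ feasible in (3) for $\hat w$ lies in $W(\hat\ell)$.

**Step 1: a deterministic problem.** Define

$$t(\ell,r)=v(\ell)+\mathbb E\max\{g^Tz_w:w\in W(\ell),\ \sigma(w)\le r\}.$$

Its domain consists of the pairs with $\ell\ge0$ and $r\le\sigma_{\max}$ for which this set of portfolios is nonempty. The domain is closed and convex. The function $t$ is nonnegative, concave and upper semicontinuous, by convexity and compactness of the constraints. For $s\ge0$, let

$$f(s)=\min\{\ell:t(\ell,r)\ge sr\text{ for some }r\},$$

with $f(s)=\infty$ if there is no such pair. The function $f$ is nondecreasing. Put

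$$s_-=\inf\{s:f(s)>\ell_0\},\qquad s_+=\sup\{s:f(s)<\infty\}.$$

Let $s\in J:=(s_-,s_+-1)\cap[1,2\sqrt{n_0}]$, and let $r(s)$ be an optimal radius. The Slater condition holds, so there is a multiplier $\lambda(s)\ge0$ such that

$$\ell\ge f(s)+\lambda(s)\,\big(t(\ell,r)-sr\big)\quad\text{on the whole domain}. \tag{15}$$

In Case B we may take $\lambda(s)=1/\sigma_{\max}$, because $f(s)>0$. In Case A all finite values of $f$ are at most one. Inserting $(0,\sigma_{\max})$ and an optimal pair for $s+1$ in (15) then gives

$$\frac{e^{-\Lambda}}{s\,\sigma_{\max}}\le\lambda(s)\le\frac1{\sigma_{\min}}.$$

For $s_1<s_2$ in $J$, insert each optimal pair in the inequality (15) for the other. This gives

$$\lambda(s_1)\,r(s_2)\le\frac{f(s_2)-f(s_1)}{s_2-s_1}\le\lambda(s_2)\,r(s_1). \tag{16}$$

Hence $\chi(s)=r(s)/\lambda(s)$ is nonincreasing on $J$. By the bounds on $r$ and $\lambda$, the total decrease of $\log\chi$ is $O(\Lambda)$.

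Call $n$ *exceptional* if, in either case, one of the following holds:

- $\sqrt n$ is within $D+1$ of $s_-$ or $s_+$;
- $[\sqrt n-D,\sqrt n+D]\subset J$, and $\log\chi$ drops by more than $\varepsilon$ across this interval.

A disjoint family of intervals of the second kind has $O(\Lambda/\varepsilon)$ members. Taking a maximal family, we cover all exceptional values of $\sqrt n$ by $O(\Lambda/\varepsilon)$ intervals of length $O(D)$. So there are $O(\Lambda D\sqrt{n_0}/\varepsilon)$ exceptional integers, as required.

**Step 2: comparison with the sample.** Fix a nonexceptional $n$, and put $s'=\sqrt n+x+1$. Let $\ell'=f(s')$ if this is finite. Otherwise we are in Case A, and we let $\ell'=1$, so that $W(\ell')=W$.

Let $M_r$ be the random variable whose mean defines $t(\ell',r)$. It is $r$-Lipschitz in $g$.

Suppose $f(s')<\infty$, and let $r$ be an optimal radius. For a fixed $z_0\in Z(W(\ell'))$, considering the two signs of $M_r$ shows that

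$$\sup_{z\in Z(W(\ell'))}\frac{g^Tz+v(\ell')}{\|z\|}\ge\frac{M_r}r-\frac{|g^Tz_0|}{\|z_0\|}.$$

So $\omega(Z(W(\ell')),v(\ell'))\ge\sqrt n+x$. By Proposition 1(ii), with probability at least $1-\delta$,

$$\hat\ell\le\ell'. \tag{17}$$

If $f(s')=\infty$, then (17) holds whenever Case A occurs.

Next let $r=\sigma_{\max}e^{-j/\sqrt n}$, with $j$ an integer and $0\le j\le\Lambda\sqrt n$. The shells $\{w\in W(\ell'):re^{-1/\sqrt n}\le\sigma(w)\le r\}$ cover $W(\ell')$. For a nonempty shell and $k\in\{p,n\}$, consider the vectors $(z_w,-\tau)$ with $w$ in the shell, $\tau\ge0$ and

$$t(\ell',r)\le(\sqrt k-x-4)\sqrt{r^2+\tau^2}.$$

Use $M_r\le t(\ell',r)+|M_r-\mathbb EM_r|$ and $\mathbb E|M_r-\mathbb EM_r|\le r$. The set of these vectors has

$$\omega(\cdot,v(\ell'))\le e^{1/\sqrt n}(\sqrt k-x-3)+1\le\sqrt k-x.$$

Apply Proposition 1(i) to each shell, first with $k=n$ and $\tau=0$, and then with $k=p$. Including (17) and both cases, we have used at most $4n+6\le8n^2$ events. Assume that all of them hold.

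Let $(w',\tau)$ solve (3) for $\hat w$. Let $\hat r$ and $r'$ be the outer radii of shells containing $\hat w$ and $w'$. Then

$$t(\ell',\hat r)\ge(\sqrt n-x-4)\hat r,\qquad t(\ell',r')\ge(\sqrt p-x-4)\sqrt{r'^2+\tau^2}. \tag{18}$$

**Step 3: the two radii nearly agree.** If $\sqrt n<s_--D-1$, then $\ell'\le\ell_0$, which contradicts (17) and $\hat\ell>\ell_0$. If $\sqrt n>s_++D+1$, the first inequality of (18) contradicts the definition of $s_+$. Since $n$ is not exceptional, the points $s_1=\sqrt n-D$, $s'$ and $s_2=\sqrt n+D$ lie in $J$, and $\chi(s_1)\le e^\varepsilon\chi(s_2)$.

By (18), both $r=\hat r$ and $r=r'$ satisfy $t(\ell',r)\ge(\sqrt n-2\Delta)r$. For such $r$, (15) and (16) give

$$\lambda(s_1)(D-2\Delta)\,r\le\ell'-f(s_1)\le\lambda(s')\,r(s_1)(D+x+1),$$

$$\lambda(s_2)(D+2\Delta)\,r\ge f(s_2)-\ell'\ge\lambda(s')\,r(s_2)(D-x-1).$$

Both radii therefore lie between $(1-O(\varepsilon))\lambda(s')\chi(s_2)$ and $(1+O(\varepsilon))\lambda(s')\chi(s_1)$. It follows that

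$$r'\le(1+O(\varepsilon))\,\hat r\le(1+O(\varepsilon))\,\sigma(\hat w).$$

Finally, (15) at $s'$ gives $t(\ell',r')\le s'r'$, since $\lambda(s')>0$. Together with (18),

$$T(\hat w)=\tau\le r'\left(\frac{(\sqrt n+x+1)^2}{(\sqrt p-x-4)^2}-1\right)^{1/2}=(1+O(\varepsilon))\,r'\tan\theta.$$

Hence $U(\hat w)\le(1+O(\varepsilon))\,\sigma(\hat w)$. ∎

### 3.4. A limit for every method.

Sharpness cannot hold for all markets at a given sample size.

**Proposition 3.** *Let $n\ge1$, $M>1$, $m=n+1$ and $h=\|\cdot\|_1$. There is $\eta$ such that the following holds for the two-phase portfolio $\hat w$ on $W=\{w:w^T1_m=1,\ \|w\|_1\le\eta\}$. If a possibly randomized function $\tilde U$ of $X$ satisfies $P(\sigma(\hat w)\le\tilde U)\ge0.9$ for every nonsingular $C$, then $P(\tilde U\ge M\sigma(\hat w))\ge0.8$ for some nonsingular $C$.*

*Proof.* Let $a\in\mathbb R^n$ and $\zeta\in\mathbb R$ be independent standard normal variables, and put $y=\beta^Ta+s\zeta$ with $s>0$. Take the centered returns to be $y,y-a_1,\dots,y-a_n$. The portfolio $(1-1_n^Tb,\,b)$ has variance $s^2+\|b-\beta\|^2$.

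Observing $X$ amounts to observing a standard normal $n\times n$ matrix $A$ and the vector $Y=A\beta+sg$. The unique budget portfolio of zero sample variance has $b=A^{-1}Y$. Its risk is $sR$, where $R=(1+\|A^{-1}g\|^2)^{1/2}\ge1$.

Choose $R_0$ with $P(R>R_0)\le0.01$. We compare $s=1$ with $s=MR_0$ under the prior $\beta\sim\mathcal N(0,B^2I_n)$. Given $A$, the law of $Y$ is $\mathcal N(0,B^2AA^T+s^2I_n)$. Since $A$ is almost surely invertible, the total variation distance between the two laws of $(A,Y)$ tends to zero as $B\to\infty$. Fix $B$ so that it is at most $0.01$. Then fix $\eta$ so that, under both laws, the portfolio above is feasible with probability at least $0.99$. When feasible, it equals $\hat w$.

Under $s=MR_0$, validity gives $P(\tilde U\ge MR_0)\ge0.89$. Under $s=1$ this probability is therefore at least $0.88$, and so $P(\tilde U\ge M\sigma(\hat w))\ge0.86$. Some value of $\beta$ attains at least this average. ∎

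## 4. Applications.

### 4.1. Choosing the exposure limit.

Let $W$ be the feasible set of (1) for the largest limit $\eta_{\max}$ under consideration, and let $h=\|\cdot\|_1$. The two-phase portfolios for all $\eta\le\eta_{\max}$ are efficient in $W$. So are the $\ell_1$ penalized portfolios on $W$ for all positive penalties.

**Corollary 1.** *Under the assumptions of Theorem 3.2, let $\mathcal A\subset W$ be any finite list built from the data, and let $\tilde w$ minimize $U$ on $\mathcal A$. With probability at least $1-2\alpha$,*

$$\sigma(\tilde w)\le\max\{(1+c\,\varepsilon(w))\,\sigma(w),\ e^{-n}\sigma_{\max}\}$$

*for every nondegenerate efficient $w\in\mathcal A$ with $\varepsilon(w)\le1/c$.*

*Proof.* Apply Theorem 3.1 to $\tilde w$, use $U(\tilde w)\le U(w)$, and apply Theorem 3.2 to $w$. ∎

The length of the list plays no role, and every candidate may be fitted to the whole sample. The list may also contain the cardinality constrained and $\ell_p$ penalized portfolios compared in [20], provided they lie in $W$. For these the certificate is valid, although we do not claim that it is sharp.

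### 4.2. Basis pursuit and the Lasso.

Let the $n$ rows of $(Y,A)$ be independent copies of a centered normal vector $(y,a)\in\mathbb R\times\mathbb R^d$. Put $\sigma(b)^2=\mathbb E(y-a^Tb)^2$, and suppose that the noise level $\sigma_*=\min_b\sigma(b)$ is positive. For any norm $h$ on $\mathbb R^d$, define

$$T(b)=\max\{\tau:\ \|Y_p-A_pb'-\tau\xi\|\le\|Y-Ab\|,\ \ h(b')\le h(b)\}.$$

Define $U(b)$ and $\varepsilon(b)$ as before, with $p$ satisfying (2).

**Corollary 2.** *With probability at least $1-2\alpha$,*

$$\sigma(\hat b)\le U(\hat b)\le(1+c\,\varepsilon(\hat b))\,\sigma(\hat b)$$

*simultaneously for all $\hat b$ with $\varepsilon(\hat b)\le1/c$ that either minimize $h(b)$ subject to $Ab=Y$, or minimize $\|Y-Ab\|^2+\lambda h(b)$ for some $\lambda>0$.*

*Proof.* Take $X=(Y,A)$ and $W=\{(1,-b):h(b)\le B\}$. Each such $\hat b$ with $h(\hat b)\le B$ is efficient, and it is nondegenerate because $Y\ne0$ almost surely. The condition on $\varepsilon(\hat b)$ implies $\sigma(\hat b)\le e^n\sigma_*$. Apply Theorem 3.1 with $\sigma_0=\sigma_*$, and Theorem 3.2. The value $U(\hat b)$ is the same for all $B\ge h(\hat b)$, so we may let $B\to\infty$. ∎

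For $h=\|\cdot\|_1$ and $\Delta$ of order $x^{1/2}n^{1/4}$, this estimates the prediction risk of basis pursuit consistently whenever that risk stays within a bounded factor of the noise level. Nothing further is assumed about the dimension, the covariance matrix or sparsity.

## 5. Conclusions.

For normal returns, one additional convex program bounds the true risk of the two-phase portfolio, even when its sample variance is zero and nothing is known about the covariance matrix. The bound holds for all feasible portfolios above an exponentially small floor, and it is sharp under the conditions of Theorem 3.2 or Theorem 3.3.

The results concern the standard deviation and do not cover the expected return. The constants have not been optimized: for $\alpha=0.05$, condition (2) already needs about 240 observations, which exceeds the windows used in [20], and sharpness needs many more. We do not know whether the exponent $1/4$ can be improved for interpolating portfolios, or how far normality can be relaxed.
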